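\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}

\title{TEA-Time in One Identity:\\ A Short Proof for Transporting Effects Across Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effect measured in a randomized trial can be carried to another date by comparing it with anchor trials run at both dates. Parikh, Levin-Konigsberg, Perrault-Joncas and Volfovsky propose three estimators of this transported effect. Their main theorem states that these are asymptotically normal, doubly robust and efficient. This note gives a short, self-contained proof. Each estimator is a weighted sum of anchors, and its error is \emph{exactly} a linear combination of the errors in the estimated arm means. This identity handles both identification strategies, every rank and estimated weights together, without the delta method. Two qualifications to the printed statement are unavoidable. The fitted nuisance functions need the usual overlap and consistency conditions. Efficiency holds in the nonparametric model and under the marginal anchor equations, but fails if the model imposes conditional separability in full.
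\end{abstract}

\section{Introduction}

A randomized trial reports what a treatment did at the time it was tested, and decisions are usually made for some other time. Parikh et al.\ \cite{tea} formalize the quantity of interest as the transported average treatment effect (TATE) and identify it under a rank-$R$ factor model. Their main result, Theorem~2 of \cite{tea}, describes the large-sample behavior of a replicated-trials estimator, a common-arm estimator and a multi-anchor combination.

Their proof treats the TATE as a nonlinear function of arm means. It checks three orthogonality derivatives, invokes the theory of debiased machine learning \cite{dml}, differentiates ratios and a matrix inverse, and applies the delta method. Double robustness and optimal weighting each need a further argument. The limit theorem is written out for $R=1$, and the extensions to higher rank and estimated weights are indicated briefly.

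The nonlinearity can be removed at the start. Let $u$ hold the effects of the target comparison at the source times. Let $T$ and $v$ hold the anchor values at the source times and the target time. The factor model supplies \emph{time weights} $\lambda$ with $T\lambda=v$, and the TATE is $\psi=u^\top\lambda$. Each estimator has the form $\hat\psi=\hat w^\top\hat v$, for \emph{anchor weights} with $\hat T^\top\hat w=\hat u$. Therefore
\[
\hat\psi-\psi=(\hat u-u)^\top\lambda+\hat w^\top\{(\hat v-v)-(\hat T-T)\lambda\},
\]
with no remainder. The estimated weights multiply a sampling error, so they only need to converge. Their rates and derivatives never enter.

\textbf{Contributions.} First, this note derives consistency and normality for all three estimators from this identity and one application of Chebyshev's inequality. Second, it obtains the optimal weights, for distinct or overlapping trials, from Pythagoras' theorem. Third, the same identity and the same orthogonality relation give the efficiency bound, which \cite{tea} asserts without constructing submodels. The argument uses only elementary inequalities, the law of large numbers, the central limit theorem, and the continuous mapping and Slutsky theorems. Its ingredients have earlier sources, credited in Appendix~\ref{app:related}.

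\section{Setup and Assumptions}

\textbf{Notation.} The data are $n$ independent copies of $(Y,A,S,X)\sim P$: outcome, treatment, trial and covariates. Trial $k$ has timing $t_k$, the pair of its administration and measurement times. The potential outcome under treatment $a$ and timing $t$ is $Y(a,t)$. A \emph{cell} $j=(a,k)$ is one arm of one trial, and finitely many cells are used. Put
\[
D_j=\mathbf 1[A=a,S=k],\qquad q_j(X)=\E[D_j\mid X],\qquad \mu_j(X)=\E[Y\mid X,D_j=1],\qquad z_j=\E[\mu_j(X)].
\]
Thus $q_j$ is the product $\pi_ke_k$ of the two propensities in \cite{tea}. Dropping $j$ gives the vector over cells, and $\|\cdot\|$ is the $L_2(P)$ norm.

\textbf{Standard assumptions.} As in \cite{tea}, timings are exogenous and treated as fixed, $Y=Y(A,t_S)$, treatment is independent of the potential outcomes given $(S,X)$, and $X\perp S$. Overlap holds: $q_j\ge\epsilon>0$. These conditions are in force throughout.

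\begin{assumption}[Separable Temporal Effects]\label{ass:sep}
$\E[Y(a,t)\mid X,S]=\theta_a(X)^\top\Lambda(t)$, with $\Lambda(t)\in\R^R$ and integrable $\theta_a(X)\in\R^R$.
\end{assumption}

This is the factor model of \cite{tea}, whose noise has mean zero given $(X,S)$.

\textbf{Target estimand.} If trial $k^\star$ compares $a^\star$ with $b^\star$, its TATE at timing $t^\star$ is
\[
\psi=\E[Y(a^\star,t^\star)-Y(b^\star,t^\star)\mid S=k^\star].
\]

\section{Identification}

The first result is Theorem~1 of \cite{tea}. Proofs for this section are in Appendix~\ref{app:ident}.

\begin{theorem}[TATE Decomposition]\label{thm:decomp}
Let $\bar\theta=\E[\theta_{a^\star}(X)-\theta_{b^\star}(X)\mid S=k^\star]$. Under Assumption~\ref{ass:sep}, $\psi=\bar\theta^\top\Lambda(t^\star)$, and any trial $k$ of $a^\star$ against $b^\star$ has observed effect $z_{a^\star,k}-z_{b^\star,k}=\bar\theta^\top\Lambda(t_k)$.
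\end{theorem}

\textbf{The two strategies.} The target pair is observed at $R$ source timings $t^1,\dots,t^R$. Each of $m\ge R$ anchors is observed at these timings and at $t^\star$. Under Strategy~1 (replicated trials), an anchor is a contrast of two arms. Under Strategy~2 (common arm), it is a single arm. Strategy~2 also assumes that $\Lambda$ depends only on measurement time, so only measurement times need to match.

For any vector $y$ indexed by cells, let $u(y)\in\R^R$ list the target contrasts at the source timings, $T(y)\in\R^{m\times R}$ the anchors at the source timings, and $v(y)\in\R^m$ the anchors at $t^\star$. These three maps are linear. Write $u,T,v$ for their values at $y=z$.

\begin{assumption}[Anchors]\label{ass:rank}
$T$ has rank $R$.
\end{assumption}

In the notation of \cite{tea}, $T=\Theta M^\top$, and full rank is what makes the inverse in their estimator exist.

\begin{corollary}[Time weights]\label{cor:time}
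Under Assumptions~\ref{ass:sep} and~\ref{ass:rank}, the anchor equations $T\lambda=v$ have a unique solution. It satisfies $u^\top\lambda=\psi$ and, almost surely, $T(\mu(X))\lambda=v(\mu(X))$.
\end{corollary}

Say that $w\in\R^m$ \emph{balances} $y$ if $T(y)^\top w=u(y)$. Define the linear form
\[
L_w(y)=u(y)^\top\lambda+w^\top\{v(y)-T(y)\lambda\}.
\]

\begin{proposition}[Exact error identity]\label{prop:id}
Under Assumptions~\ref{ass:sep} and~\ref{ass:rank}, if $w$ balances $y$, then
\begin{equation}\label{eq:id}
w^\top v(y)-\psi=L_w(y-z).
\end{equation}
\end{proposition}

\section{Estimation and Inference}\label{sec:est}

\textbf{Doubly robust score.} For functions $f,g$ of $X$, let $\varphi_j(f,g)=f+D_j(Y-f)/g$, and let $\varphi_j=\varphi_j(\mu_j,q_j)$. Split the sample into a fixed number of folds, independently of the data. On each fold use $\hat\varphi_j=\varphi_j(\hat\mu_j,\hat q_j)$, with fits trained on the other folds. The estimated cell means are the sample averages $\hat z=\Pn\hat\varphi$, and $\hat u,\hat T,\hat v$ are the values of the three maps at $\hat z$. The influence functions will be
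\[
\phi_w=L_w(\varphi-z)=\zeta+w^\top\xi,\qquad \zeta=u(\varphi)^\top\lambda-\psi,\qquad \xi=v(\varphi)-T(\varphi)\lambda .
\]
Put $\Omega=\E[\xi\xi^\top]$ and $c=\E[\xi\zeta]$. Both are polynomials in $\lambda$ and $\operatorname{Cov}(\varphi)$.

\textbf{Plug-in TATE estimators.} Call $\hat w^\top\hat v$ a \emph{balanced estimator} if $\hat w$ balances $\hat z$. For $m=R$, the estimators $\hat\psi_1$ and $\hat\psi_2$ of the two strategies are both $\hat u^\top\hat T^{-1}\hat v$. They are balanced, with $\hat w=\hat T^{-\top}\hat u$. In this case put $w^*=T^{-\top}u$. Then $\phi_{w^*}$ is the influence function in equation (8) of \cite{tea}, once a stray transpose in its first term is removed.

\textbf{Multi-anchor combination.} For $m>R$, every generalized least squares (GLS) estimator $\hat u^\top(\hat T^\top G\hat T)^{-1}\hat T^\top G\hat v$ is balanced. Put
\begin{equation}\label{eq:w}
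w^*=\Omega^{-1}(T\nu-c),\qquad \nu=(T^\top\Omega^{-1}T)^{-1}(u+T^\top\Omega^{-1}c),
\end{equation}
so that $T^\top w^*=u$. The estimator $\hat\psi_2^*$ is the balanced estimator whose weights come from substituting into \eqref{eq:w} the estimates $\hat u$ and $\hat T$, the least squares solution of $\hat T\lambda=\hat v$, and the sample covariance $\hat\Sigma$ of $\hat\varphi$. When the target trials are distinct from the anchor trials, $c$ is set to zero, which gives GLS with $G=\hat\Omega^{-1}$. For $R=1$ this is the inverse-variance combination of ratios in \cite[Appendix~C]{tea}, whose covariance matrix is $\operatorname{diag}(T)^{-1}\Omega\operatorname{diag}(T)^{-1}$.

\begin{assumption}[Regularity]\label{ass:reg}
(i) $\E[Y^2]<\infty$ and $\epsilon\le\hat q_j\le1$. (ii) There are nonrandom $\tilde\mu_j,\tilde q_j\in L_2(P)$ with $\|\hat\mu_j-\tilde\mu_j\|+\|\hat q_j-\tilde q_j\|=o_p(1)$ in every fold. (iii) If $m>R$, then $\Omega$ is nonsingular.
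\end{assumption}

The outcome model for cell $j$ is \emph{correct} if $\tilde\mu_j=\mu_j$, and the propensity model is correct if $\tilde q_j=q_j$. Let $r_n$ be the maximum of $\|\hat\mu_j-\mu_j\|\,\|\hat q_j-q_j\|$ over cells and folds. Since $|\hat\pi\hat e-\pi e|\le|\hat\pi-\pi|+|\hat e-e|$, the product-rate condition of \cite{tea} implies $r_n=o_p(n^{-1/2})$.

\textbf{Efficiency bound.} At a law with cell means $y$ near $z$, the parameter is $w(y)^\top v(y)$. Here $w(y)$ is any rule that balances $y$, is continuous, and has $w(z)=w^*$. One such rule is \eqref{eq:w} with $\Omega$ and $c$ held fixed. The choice is immaterial wherever the anchor equations are solvable, and in particular when $m=R$.

A \emph{path} is a family of laws $dP_\delta=(1+\delta s_\delta)\,dP$, where $s_\delta$ converges uniformly to a bounded score $s$ as $\delta\to0$. The efficiency bound of a model is the supremum of the Cram\'er--Rao bounds $\{\frac{d}{d\delta}\psi(P_\delta)|_{\delta=0}\}^2/\E[s^2]$ over its paths with $s\neq0$; compare \cite{newey} and \cite[Section~3]{kennedy}.

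Let $\mathcal M_0$ consist of the laws that have a bounded density relative to $P$, the same distribution of $(S,A)$ given $X$, and uniquely solvable anchor equations. The nonparametric model contains $\mathcal M_0$. So does any model that adds $X\perp S$, known propensities, or solvability of the anchor equations.

\begin{theorem}[Asymptotic Properties]\label{thm:main}
Let Assumptions~\ref{ass:sep}--\ref{ass:reg} hold, and let $\hat\psi\in\{\hat\psi_1,\hat\psi_2,\hat\psi_2^*\}$.
\begin{enumerate}
\item[(a)] If all models are correct and $r_n=o_p(n^{-1/2})$, then $\sqrt n(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,V)$, where $V=\E[\phi_{w^*}^2]$. This is the semiparametric efficiency bound in every model containing $\mathcal M_0$.
\item[(b)] If in each cell at least one of the two models is correct, then $\hat\psi\xrightarrow{p}\psi$.
\item[(c)] Under the conditions of (a), any balanced estimator whose weights converge in probability to a constant $w$ is asymptotically normal with variance
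\[
V(w)=\E[\zeta^2]+2c^\top w+w^\top\Omega w=V+(w-w^*)^\top\Omega(w-w^*).
\]
Hence $\hat\psi_2^*$ has the least variance among these estimators, GLS combinations included. If the target trials are distinct from the anchor trials, then $c=0$. Otherwise the variance includes the cross term $2c^\top w$, and the optimal weights depend on $c$ through \eqref{eq:w}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:est}.

\textbf{Relationship to the printed statement.} This is Theorem~2 of \cite{tea} for every rank. It needs two moments where the original asks for four, and part (c) compares a larger class of estimators. The printed statement leaves three points open, and Appendix~\ref{app:nec} shows that it is false if they are read the other way.

First, the \emph{fitted} propensities must satisfy overlap, and part (a) needs consistent fits. The proof in \cite{tea} relies on both through its appeal to \cite{dml}. Second, the GLS covariance must be that of $\hat v-\hat T\lambda$, as in the rank-one formula of \cite{tea}. Their general-rank formula uses the covariance of $\hat v$ alone, which is covered by (c) but need not be optimal. Third, \cite{tea} does not name the model for the efficiency bound. Its derivation by the chain rule computes the nonparametric bound, which (a) covers. The claim does not extend to the model that imposes Assumption~\ref{ass:sep} at every value of $X$.

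\section{Discussion and Conclusion}

The estimand is a combination of source times, and each estimator is a combination of anchors. The form $L_w$ represents both, so the analysis of the TATE reduces to that of a vector of means.

\textbf{Scope and limitations.} The law $P$, the rank and the number of cells are fixed, so anchors that weaken with $n$ are not covered. This note shows that the efficiency bound under full conditional separability can be smaller than $V$, but does not compute that bound.

\begin{thebibliography}{99}
\bibitem{sdid} D.~Arkhangelsky, S.~Athey, D.~Hirshberg, G.~Imbens and S.~Wager. Synthetic difference-in-differences. \emph{American Economic Review} 111, 2021.
\bibitem{ascm} E.~Ben-Michael, A.~Feller and J.~Rothstein. The augmented synthetic control method. \emph{Journal of the American Statistical Association} 116, 2021.
\bibitem{bennett} A.~Bennett, N.~Kallus, X.~Mao, W.~Newey, V.~Syrgkanis and M.~Uehara. Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793, 2023.
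\bibitem{chamberlain} G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 1987.
\bibitem{chensantos} X.~Chen and A.~Santos. Overidentification in regular models. \emph{Econometrica} 86, 2018.
\bibitem{chenxie} X.~Chen and H.~Xie. On local overidentification and efficiency gains in modern causal inference and data combination. arXiv:2510.16683, 2025.
\bibitem{dml} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, 2018.
\bibitem{hahn} J.~Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 1998.
\bibitem{hansen} L.~P.~Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1982.
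\bibitem{kennedy} E.~H.~Kennedy. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.
\bibitem{newey} W.~K.~Newey. Semiparametric efficiency bounds. \emph{Journal of Applied Econometrics} 5, 1990.
\bibitem{tea} H.~Parikh, G.~Levin-Konigsberg, D.~Perrault-Joncas and A.~Volfovsky. TEA-Time: Transporting effects across time. arXiv:2603.07018, 2026.
\bibitem{rrz} J.~M.~Robins, A.~Rotnitzky and L.~P.~Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 1994.
\bibitem{mixed} A.~Rotnitzky, E.~Smucler and J.~M.~Robins. Characterization of parameters with a mixed bias property. \emph{Biometrika} 108, 2021.
\bibitem{shen} D.~Shen, P.~Ding, J.~Sekhon and B.~Yu. Same root different leaves: time series and cross-sectional methods in panel data. \emph{Econometrica} 91, 2023. arXiv:2207.14481.
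\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Panel data and inverse problems.} The form $L_w$ has the algebra of synthetic difference-in-differences \cite{sdid} and augmented synthetic control \cite{ascm}. The closest antecedent is Shen et al.\ \cite{shen}, who show that it coincides with both the time-weighted and the unit-weighted estimate under least squares weights. It is also a finite-dimensional case of the doubly robust representations in \cite{bennett,mixed}, and \eqref{eq:id} is a version of the sampling-error formula for linear instrumental variables. Its use here is to pair the \emph{true} time weights with the \emph{estimated} anchor weights of each TATE estimator.

\paragraph{Semiparametric estimation.} The score goes back to \cite{rrz}. Lemma~\ref{lem:cf} is the standard cross-fitting argument \cite{dml,kennedy}, and reading a pathwise derivative off its bias formula is also standard \cite{kennedy}. A proof assembled from standard results would follow that lemma with the delta method, optimal moment weighting \cite{hansen}, and efficiency theory for known propensities \cite{hahn} and moment restrictions \cite{chamberlain}. Steps~3--5 below use the classical projection and tilting ideas behind those results directly, and invoke none of the results themselves.

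\paragraph{Overidentification.} Doubly robust estimators are known to lose efficiency when structural assumptions restrict the observed law \cite{chensantos,chenxie}. The last example of Appendix~\ref{app:nec} is an instance.

\section{Proofs for Identification Results}\label{app:ident}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Averaging Assumption~\ref{ass:sep} given $S=k^\star$ gives the first claim. Randomization gives $\mu_{a,k}(X)=\theta_a(X)^\top\Lambda(t_k)$. Averaging this and using $X\perp S$ gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
The columns of $T$ are the images of $\Lambda(t^1),\dots,\Lambda(t^R)$ under one linear map. Since $T$ has rank $R$, these vectors form a basis of $\R^R$, so we may write $\Lambda(t^\star)=\sum_\ell\lambda_\ell\Lambda(t^\ell)$. Multiplying by $\bar\theta^\top$ gives $\psi=u^\top\lambda$. Multiplying by $\theta_a(X)^\top$ for the anchor arms gives $v(\mu(X))=T(\mu(X))\lambda$, whose expectation is $v=T\lambda$. Full rank gives uniqueness.
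\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Balance gives $L_w(y)=w^\top v(y)$, and Corollary~\ref{cor:time} gives $L_w(z)=\psi$. Subtract.
\end{proof}

\section{Proofs for Estimation Results}\label{app:est}

\subsection{Properties of the Score}

For integrable $f$ and $g\ge\epsilon$, conditioning on $X$ gives
\begin{equation}\label{eq:bias}
\E[\varphi_j(f,g)]-z_j=\E[(1-q_j/g)(f-\mu_j)].
\end{equation}
Write $\varphi_j=\mu_j(X)+\rho_j$, with $\rho_j=D_j(Y-\mu_j)/q_j$. Both terms are square integrable by overlap. The residuals $\rho_j$ have disjoint supports and mean zero given $(X,S,A)$. By Corollary~\ref{cor:time}, the terms $\mu_j(X)$ cancel in $\xi$:
\begin{equation}\label{eq:xi}
\xi=v(\rho)-T(\rho)\lambda.
\end{equation}

\begin{lemma}\label{lem:cf}
Let $\tilde\varphi_j=\varphi_j(\tilde\mu_j,\tilde q_j)$. Under the conditions of Theorem~\ref{thm:main}(b),
\[
\hat z=\Pn\tilde\varphi+O_p(r_n)+o_p(n^{-1/2}),\qquad \hat z\xrightarrow{p}z,\qquad \hat\Sigma\xrightarrow{p}\operatorname{Cov}(\tilde\varphi).
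\]
\end{lemma}

\begin{proof}
Fix a cell and a fold $I$, and drop the cell index. With $Z=D(Y-\tilde\mu)\in L_2(P)$,
\[
\Delta:=\hat\varphi-\tilde\varphi=(1-D/\hat q)(\hat\mu-\tilde\mu)+Z(1/\hat q-1/\tilde q).
\]
For every $B>0$, this gives $\epsilon^2\|\Delta\|\le\|\hat\mu-\tilde\mu\|+B\|\hat q-\tilde q\|+\|Z\,\mathbf 1[|Z|>B]\|$. Hence $\|\Delta\|=o_p(1)$.

One of the two models is correct, so $r_n=o_p(1)$ and, by \eqref{eq:bias}, $\E[\tilde\varphi]=z$. Condition on the training folds. Then $n^{-1}\sum_{i\in I}\Delta_i$ has mean at most $r_n/\epsilon$ in absolute value, by \eqref{eq:bias} and Cauchy--Schwarz. Its variance is at most $\|\Delta\|^2/n$. Chebyshev's inequality and summation over folds give the expansion. Markov's inequality likewise gives $\Pn\Delta^2=o_p(1)$. The two limits now follow from the law of large numbers for $\tilde\varphi$ and Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

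\begin{proof}[Proof of consistency, normality and part (c)]
\emph{Step 1: The weights converge.} For $m=R$, Lemma~\ref{lem:cf} gives $\hat w\xrightarrow{p}w^*$. For $m>R$, it shows that every input to \eqref{eq:w} converges, to its true value if all models are correct. (Step~3 verifies $c=0$ for distinct trials.) It remains to check that the limit $\tilde\Omega$ of $\hat\Omega$ is nonsingular under misspecification. Given $\alpha\in\R^m$, write $\alpha^\top\{v(y)-T(y)\lambda\}=\sum_jd_jy_j$. Keeping only the variance conditional on $(X,S,A)$ and using \eqref{eq:xi},
\[
\alpha^\top\tilde\Omega\alpha=\operatorname{Var}\Big(\sum_jd_j\tilde\varphi_j\Big)\ge\sum_jd_j^2\,\E[(q_j/\tilde q_j)^2\rho_j^2]\ge\epsilon^2\,\alpha^\top\Omega\alpha .
\]

\emph{Step 2: Consistency and normality.} Take any balanced estimator with $\hat w\xrightarrow{p}w$. By \eqref{eq:id}, its error is $L_{\hat w}(\hat z-z)$. This is $o_p(1)$ by Lemma~\ref{lem:cf}, which proves (b). Under the conditions of (a), the same lemma, the central limit theorem and Slutsky's theorem give
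\[
L_{\hat w}\big(\sqrt n(\hat z-z)\big)=\sqrt n\,\Pn\phi_w+o_p(1)\xrightarrow{d}\mathcal N(0,\E[\phi_w^2]).
\]

\emph{Step 3: Optimal weights.} Expanding $\E[\phi_w^2]$ gives the first formula in (c). Write $\phi=\phi_{w^*}$. By \eqref{eq:w},
\begin{equation}\label{eq:orth}
\E[\xi\phi]=c+\Omega w^*=T\nu .
\end{equation}
(For $m=R$, take this as the definition of $\nu$.) Balance passes to the limit, so $T^\top(w-w^*)=0$. Thus $\phi_w-\phi=(w-w^*)^\top\xi$ is orthogonal to $\phi$, and Pythagoras' theorem gives the second formula.

Finally, $\zeta$ is a function of $X$ plus a combination of target residuals. By \eqref{eq:xi}, $\xi$ involves only anchor residuals. For distinct trials these are orthogonal, so $c=0$.
\end{proof}

\begin{proof}[Proof of efficiency]
\emph{Step 4: The bound is at most $V$.} Along any path, Bayes' rule shows that $q_j$ moves by at most $C|\delta|$, and $\mu_j$ by at most $C|\delta|\,\E[\,|Y|\mid X,D_j=1]$, for some constant $C$. The last function is integrable by overlap. Apply \eqref{eq:bias} under $P_\delta$, with $(f,g)=(\mu_j,q_j)$. The cell means of $P_\delta$ then satisfy
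\[
z_\delta=\E_{P_\delta}[\varphi]+O(\delta^2)=z+\delta\,\E[(\varphi-z)s]+o(\delta).
\]
By \eqref{eq:id}, $\psi(P_\delta)-\psi=L_{w(z_\delta)}(z_\delta-z)=\delta\,\E[\phi s]+o(\delta)$. The Cram\'er--Rao bound of the path is therefore $(\E[\phi s])^2/\E[s^2]\le V$.

\emph{Step 5: The bound is at least $V$.} We may assume $V>0$. It suffices to find paths in $\mathcal M_0$ whose scores approach $\phi$ in $L_2(P)$. Both $\phi$ and the entries of $\xi$ lie in
\[
\mathcal H=\{h\in L_2(P):\ \E[h]=0,\ \ \E[h\mid X,S,A]=\E[h\mid X]\}.
\]
Bounded functions are dense in $\mathcal H$, because the continuous projection $f\mapsto f-\E[f\mid X,S,A]+\E[f\mid X]-\E[f]$ onto $\mathcal H$ preserves boundedness. For bounded $s\in\mathcal H$ and small $\delta$, the law $(1+\delta s)\,dP$ leaves the distribution of $(S,A)$ given $X$ unchanged. By \eqref{eq:bias}, its cell means are exactly $\E[(1+\delta s)\varphi]$.

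Take a bounded $h\in\mathcal H$ close to $\phi$. If $m=R$, the path with $s_\delta=h$ lies in $\mathcal M_0$, and we are done. If $m>R$, fix a bounded $b\in\mathcal H^m$ so close to $\xi$ that $K=\E[\xi b^\top]$ is invertible, and put $s_\delta=h+b^\top\beta_\delta$. The anchor equations of $P_\delta$ have the solution $\lambda+\delta\nu$ provided that $\E[(1+\delta s_\delta)\{\xi-\delta T(\varphi)\nu\}]=0$, which holds if
\[
\E[\{\xi-\delta T(\varphi)\nu\}(h+b^\top\beta_\delta)]=T\nu .
\]
This is a linear system for $\beta_\delta$ with matrix $K+O(\delta)$, so it is solvable for small $\delta$. By \eqref{eq:orth}, $\beta_\delta\to\beta_0=K^{-1}\E[\xi(\phi-h)]$. The resulting path lies in $\mathcal M_0$, and its score $h+b^\top\beta_0$ tends to $\phi$ as $h\to\phi$.
\end{proof}

\section{Necessity of the Qualifications}\label{app:nec}

This appendix is not used in the proof. One design supplies all the counterexamples announced in Section~\ref{sec:est}.

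\paragraph{Design.} Let $R=1$ and $\Lambda\equiv1$, with independent standard normal noise and $X=\pm1$ equally likely. Take $\theta_0=0$, $\theta_1=1$, $\theta_2=2+X$ and $\theta_3=1$. The target trial compares arms 1 and 0 at the source time. Two anchor trials compare arms 2 and 3, one at each time. All six cells have $q_j=1/6$. Then $u=\lambda=1$, $\E[\rho_j^2]=6$, $\E[\zeta^2]=12$ and $c=0$. Theorem~\ref{thm:main} gives:
\[
\begin{array}{lccc}
\hline
\text{Estimator}&T^\top&\Omega&V\\
\hline
\hat\psi_1&1&24&36\\
\hat\psi_2\ \text{(arm 2)}&2&12&15\\
\hat\psi_2^*\ \text{(arms 2 and 3)}&(2,1)&12I_2&14.4\\
\hline
\end{array}
\]

\paragraph{The product rate does not replace consistency.} Use the true nuisance functions, but add $1$ to $\hat\mu_j$ in the cell of arm~1. Then $r_n=0$. The score gains the term $1-6D_j$, which has variance $5$ and is orthogonal to all residuals. By Lemma~\ref{lem:cf} and \eqref{eq:id}, $\hat\psi_1$ has asymptotic variance $41$ instead of $36$.

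\paragraph{Overlap is needed for the fits.} Add an independent covariate $U$, uniform on $[0,1]$. Use the true nuisance functions, but set $\hat q_j=1/n$ on $\{U\le n^{-1/2}\}$ in the cell of arm~1. All models are correct and $r_n=0$. However, $\hat u$ changes by $1-6/n$ times a sum of about $\sqrt n/6$ independent standard normal variables. So $\hat\psi_1$ is not consistent.

\paragraph{The covariance of the target-time means gives the wrong weights.} For arms 2 and 3, this covariance is $\operatorname{diag}(7,6)$. GLS with it has limiting weights $(12,7)/31$, whereas $w^*=(2,1)/5$. By Theorem~\ref{thm:main}(c), its variance is strictly larger.

\paragraph{Conditional separability lowers the bound.} At every law satisfying the standard assumptions and Assumptions~\ref{ass:sep} and~\ref{ass:rank}, the last relation in Corollary~\ref{cor:time} can be multiplied by $X$ before averaging. The cell means of the outcome $XY$ in arm~2 therefore form a third anchor, whose entry of $\xi$ is $X$ times the first. Since $\E[X\theta_2(X)]=1$, we now have $T^\top=(2,1,1)$ and $\Omega=12I_3$, so the optimal variance is $12+12/6=14$. Step~4 applies unchanged to these means, and shows that the efficiency bound in the separable model is at most $14$. All three estimators in the table exceed it.

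\end{document}
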